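# A short convergence proof for trace-regularized coherence retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherence retrieval estimates the mutual intensity of a light field, a positive semidefinite matrix, from intensity data. Bao, Barbastathis, Ji, Shen and Zhang solve a trace-regularized form of this problem by a restarted accelerated proximal gradient method. They prove global convergence through the Kurdyka–Łojasiewicz inequality, and a linear rate through the theory of metric subregularity. We give short proofs of both theorems, using only the variational inequality of a projection and linear algebra. The proofs also show that the method converges exactly when a minimizer exists, and that the linear rate needs no rank condition on the measurements.

## 1. Introduction

*Coherence retrieval* is the task of finding the second-order statistics of a partially coherent field from the intensities it produces behind known optical systems. After discretization, the unknown is a Hermitian positive semidefinite matrix, and the data are noisy linear functions of it. Bao, Barbastathis, Ji, Shen and Zhang [3] fit the data by least squares with a weighted trace penalty. Their solver is the accelerated proximal gradient (APG) method [5], with Barzilai–Borwein step sizes [4] and a variant of adaptive restart [13].

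The main theorem of [3] says that a bounded sequence of iterates converges to a global minimizer. A second theorem gives a linear rate under strict complementarity. The first proof relies on the Kurdyka–Łojasiewicz (KL) inequality for semialgebraic functions, in the uniform version of [6]. The second passes to the dual problem, imports a metric subregularity theorem of Cui, Sun and Toh [8], and converts it into a KL inequality.

We know of no other proof for this algorithm, but two general theories come close. Following Alvarez and Attouch [1], convergence of inertial methods is obtained from a second-order recursion for the distance to a minimizer, a lemma on the positive parts of its increments, and Opial's lemma. Theorem 2.1 of Liang, Fadili and Peyré [11] is the nearest such result. It requires step sizes below $2/L$, where $L$ is the Lipschitz constant of the gradient, and Barzilai–Borwein steps need not obey this bound. On the geometric side, quadratic growth under strict complementarity is known. The proofs in [8, 9, 10, 12] estimate the distance to a face of the semidefinite cone and then invoke a theorem on the linear regularity of convex sets.

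This paper replaces these tools by two explicit constructions. For global convergence, we follow the point to which momentum alone would carry the iterate before the next restart. This point moves without momentum, so a single telescoping inequality proves convergence. For the rate, we project the iterate onto an affine space containing the solutions and average the result with a strictly complementary solution. This produces a nearby minimizer directly.

The devices have precedents. The auxiliary point is the one used by Attouch and Cabot [2] for general momentum coefficients. Comparing the iterates with points whose value lies below all of theirs is the quasi-Fejér argument of Burachik, Graña Drummond, Iusem and Svaiter [7]. Averaging with an interior point goes back to Robinson [14]. The passage from an error bound to a linear rate is standard; see [15] for restarted APG. Our contribution is to combine these ideas into a short proof that relies on none of the cited results.

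Section 2 recalls the model and Section 3 the algorithm. Section 4 states the results, Section 5 concludes, and the appendices contain the complete proofs.

## 2. The trace-regularized model

Let $\mathcal S^N$ be the real vector space of $N\times N$ Hermitian matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf H}B)$. Let $\mathcal S^N_+$ be its positive semidefinite cone. We are given matrices $K_1,\dots,K_M,R\in\mathcal S^N_+$, noise levels $\sigma_m>0$, data $b\in\mathbb R^M$ and a weight $\mu\ge0$. Define $\mathscr A:\mathcal S^N\to\mathbb R^M$ by $(\mathscr AX)_m=\langle K_m,X\rangle/\sigma_m$. The model of [3] is

$$
\min_{X\in\mathcal S^N_+}\ f(X)=\tfrac12\|\mathscr AX-b\|^2+\mu\langle R,X\rangle. \tag{2.1}
$$

All norms are Euclidean or Frobenius norms. Note that $f\ge0$ on $\mathcal S^N_+$. We write $h$ for the function equal to $f$ on $\mathcal S^N_+$ and to $+\infty$ elsewhere.

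## 3. Numerical algorithm

### 3.1. The adaptive APG method

Fix $\gamma>0$ and an integer $T\ge1$, called $k_{\rm maxres}$ in [3].

**Algorithm 1** ([3], run without an iteration limit). Choose $X_0\in\mathcal S^N$. Set $X_1=Y_1=X_0$, $t_1=1$, $k=1$ and $k_{\rm res}=0$. Repeat the following.

1. Choose a step size $\alpha_k$ as in Section 3.2, and compute
$$Z_{k+1}=\operatorname{Proj}_{\mathcal S^N_+}\big(Y_k-\alpha_k\nabla f(Y_k)\big),\qquad U_k=Y_k-Z_{k+1},\qquad V_k=X_k-Z_{k+1}.$$
2. Accept the step if $k-k_{\rm res}\le T$ and, in addition, either $Y_k=X_k$ or
$$\langle U_k,V_k\rangle-\alpha_k\langle\mathscr AU_k,\mathscr AV_k\rangle\ge\gamma\|V_k\|^2. \tag{3.1}$$
In that case set
$$X_{k+1}=Z_{k+1},\qquad t_{k+1}=\tfrac12\Big(1+\sqrt{1+4t_k^2}\Big),\qquad Y_{k+1}=X_{k+1}+\tfrac{t_k-1}{t_{k+1}}(X_{k+1}-X_k),$$
and increase $k$ by one.
3. Otherwise restart: set $t_k=1$, $k_{\rm res}=k$ and $Y_k=X_k$.

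The step following a restart is always accepted, so the sequence $\{X_k\}$ is infinite.

### 3.2. Step sizes

In [3], the step size comes from a Barzilai–Borwein guess and backtracking, with constants $\delta>0$ and $0<\alpha_{\min}\le\alpha_{\max}$. We allow any rule for which $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and the backtracking test

$$
h(Y_k)-h(Z_{k+1})\ge\delta\|Y_k-Z_{k+1}\|^2 \tag{3.2}
$$

holds whenever $Y_k=X_k$. These are the two properties of the rule used in [3, Appendix A].

**Remark 3.1.** The pseudocode in [3] clips the step to $[\alpha_{\min},\alpha_{\max}]$ after backtracking. Like the proof there, we understand that clipping does not override (3.2). Some such convention is necessary. For $N=1$, $f(x)=\frac12(x-1)^2$ and $x_0=0$, forcing $\alpha_k=2$ makes the iterates alternate between $0$ and $2$.

## 4. Convergence analysis

### 4.1. Notation and definitions

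Let $\mathcal X_\star$ be the set of minimizers of (2.1), and let $L$ be the largest eigenvalue of $\mathscr A^{\mathsf H}\mathscr A$. We write $\operatorname{ri}$ for the relative interior and $\mathcal N(X)$ for the normal cone of $\mathcal S^N_+$ at $X$.

From now on $Y_k$, $\alpha_k$, $U_k$ and $V_k$ refer to the accepted step at index $k$. We take $k\ge2$, so that $X_k\in\mathcal S^N_+$. Put

$$D_k=X_k-X_{k-1},\qquad \varepsilon_k=\|D_k\|^2+\|D_{k+1}\|^2 .$$

Then $Y_k=X_k+w_kD_k$, where $w_k=0$ at a restart and $w_k=(t_{k-1}-1)/t_k\in[0,1)$ otherwise. Hence

$$
U_k=w_kD_k-D_{k+1},\qquad \|U_k\|^2\le2\varepsilon_k. \tag{4.1}
$$

By the condition $k-k_{\rm res}\le T$, any $T+1$ consecutive indices include a restart.

### 4.2. Global convergence

The first assertion below is the main theorem of [3].

**Theorem 4.1.** *If the sequence $\{X_k\}$ of Algorithm 1 is bounded, then it converges to a point $\bar X\in\mathcal X_\star$. Moreover, it is bounded whenever $\mathcal X_\star\ne\emptyset$.*

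*Proof.* See Appendix A. ∎

In [3], boundedness is derived from a condition on the measurements.

**Assumption 4.2.** The matrix $\sum_mK_m$ is positive definite. Equivalently, if $K_m=\hat K_m\hat K_m^{\mathsf H}$, then $(\hat K_1,\dots,\hat K_M)^{\mathsf H}$ has full column rank.

**Proposition 4.3.** *Under Assumption 4.2, $\{X_k\}$ is bounded, and therefore converges to a minimizer.*

*Proof.* See Appendix B. ∎

### 4.3. Convergence rate analysis

The rate theorem of [3] assumes strict complementarity at one solution, which need not be the limit of the iterates.

**Assumption 4.4.** There is an $X_\star\in\mathcal X_\star$ with $-\nabla f(X_\star)\in\operatorname{ri}\mathcal N(X_\star)$.

This implies quadratic growth on bounded sets. The fact is known [8, 12], and we prove it directly.

**Proposition 4.5.** *Under Assumption 4.4, for each $\rho>0$ there is a $\kappa>0$ such that*

$$\operatorname{dist}(X,\mathcal X_\star)^2\le\kappa\,\big(f(X)-f(X_\star)\big)\qquad\text{for all }X\in\mathcal S^N_+\text{ with }\|X\|\le\rho.$$

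*Proof.* See Appendix C. ∎

**Theorem 4.6.** *Under Assumption 4.4, $\{X_k\}$ converges to some $\bar X\in\mathcal X_\star$, and there are $c_1,c_2>0$ and $q\in(0,1)$ such that*

$$h(X_k)-h(\bar X)\le c_1q^{k/2},\qquad \|X_k-\bar X\|\le c_2q^{k/4}\qquad\text{for all }k\ge2.$$

*Proof.* See Appendix D. ∎

**Remark 4.7.** Theorem 4.6 contains the rate theorem of [3], which requires Assumption 4.2 as well and lists finite termination as a separate alternative. The KL proof of global convergence in [3] also yields $\sum_k\|D_k\|<\infty$. That is not part of the theorem stated there, and we obtain it only under Assumption 4.4.

## 5. Conclusion

The convergence theory of the adaptive APG method follows from one inequality for the projected gradient step, a change of variable that removes the momentum, and an explicit construction of a nearby minimizer. Global convergence uses nothing about the semidefinite cone except that it is closed and convex and that $f$ is bounded below on it. The structure of the cone enters only in Propositions 4.3 and 4.5.

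## Appendix A. Proof of Theorem 4.1

We begin with two estimates for a single step. The first also appears in [3].

**Lemma A.1.** *Let $a=\min(\delta,\gamma/\alpha_{\max})$. For all $k\ge2$ and $X\in\mathcal S^N_+$,*

$$f(X_k)-f(X_{k+1})\ge a\|D_{k+1}\|^2, \tag{A.1}$$

$$f(X)-f(X_{k+1})\ge\alpha_k^{-1}\langle U_k,X-X_{k+1}\rangle-L\varepsilon_k. \tag{A.2}$$

*Proof.* Put $V=X-X_{k+1}$. Since $X_{k+1}$ is the projection of $Y_k-\alpha_k\nabla f(Y_k)$, we have $\langle U_k-\alpha_k\nabla f(Y_k),V\rangle\le0$. Expand the quadratic $f$ at $X_{k+1}$, where its gradient is $\nabla f(Y_k)-\mathscr A^{\mathsf H}\mathscr AU_k$. This gives

$$f(X)-f(X_{k+1})\ge\alpha_k^{-1}\langle U_k,V\rangle-\langle\mathscr AU_k,\mathscr AV\rangle+\tfrac12\|\mathscr AV\|^2 .$$

The last two terms add up to at least $-\frac12\|\mathscr AU_k\|^2\ge-L\varepsilon_k$, which proves (A.2). If $Y_k\ne X_k$, the same display with $X=X_k$, together with (3.1), proves (A.1). If $Y_k=X_k$, then (A.1) follows from (3.2). ∎

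*Proof of Theorem 4.1.* By (A.1) and $f(X_k)\ge0$, the values $f(X_k)$ decrease to a limit $\bar f$, and $\sum_k\varepsilon_k<\infty$. Define

$$\tau_k=w_k+w_kw_{k+1}+w_kw_{k+1}w_{k+2}+\cdots,\qquad B_k=X_k+\tau_kD_k .$$

Because of the restarts, the sum has at most $T$ nonzero terms. So $0\le\tau_k\le T$ and $B_k-X_k\to0$. Since $\tau_k=w_k(1+\tau_{k+1})$, equation (4.1) gives

$$B_k-B_{k+1}=\tau_kD_k-(1+\tau_{k+1})D_{k+1}=(1+\tau_{k+1})U_k .$$

Let $X\in\mathcal S^N_+$ satisfy $f(X)\le\bar f$. Then $\langle U_k,X-X_{k+1}\rangle\le\alpha_{\max}L\varepsilon_k$ by (A.2), and $|\langle U_k,D_{k+1}\rangle|\le2\varepsilon_k$ by (4.1). Therefore

$$
\begin{aligned}
\|B_{k+1}-X\|^2-\|B_k-X\|^2&\le2\langle B_k-B_{k+1},\,X-B_{k+1}\rangle\\
&=2(1+\tau_{k+1})\langle U_k,\,X-X_{k+1}-\tau_{k+1}D_{k+1}\rangle\le C\varepsilon_k,
\end{aligned}
$$

where $C=2(1+T)(\alpha_{\max}L+2T)$. Summing gives

$$\|B_n-X\|^2\le\|B_m-X\|^2+C\sum_{k\ge m}\varepsilon_k\qquad(n\ge m\ge2). \tag{A.3}$$

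If a minimizer exists, take it as $X$ in (A.3). Then $\{B_k\}$ is bounded, and so is $\{X_k\}$.

If $\{X_k\}$ is bounded, let $\bar X$ be a cluster point. Then $\bar X\in\mathcal S^N_+$, $f(\bar X)=\bar f$, and $\bar X$ is also a cluster point of $\{B_k\}$. With $X=\bar X$, a suitable choice of $m$ makes the right side of (A.3) arbitrarily small. Hence $B_k\to\bar X$, and so $X_k\to\bar X$. Finally, let $k\to\infty$ in (A.2). Since $U_k\to0$ and $\alpha_k\ge\alpha_{\min}$, we get $f(X)\ge f(\bar X)$ for every $X\in\mathcal S^N_+$. ∎

## Appendix B. Proof of Proposition 4.3

Let $\eta>0$ be the least eigenvalue of $\sum_mK_m$, and let $\sigma=(\sigma_1,\dots,\sigma_M)$. For $k\ge2$, (A.1) gives $\frac12\|\mathscr AX_k-b\|^2\le f(X_k)\le f(X_2)$. Hence

$$\eta\|X_k\|\le\eta\operatorname{tr}X_k\le\sum_m\langle K_m,X_k\rangle=\langle\sigma,\mathscr AX_k\rangle\le\|\sigma\|\Big(\|b\|+\sqrt{2f(X_2)}\Big).$$

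Convergence now follows from Theorem 4.1. ∎

## Appendix C. Proof of Proposition 4.5

Put $S=\nabla f(X_\star)$. The cone $-\mathcal N(X_\star)=\{G\succeq0:GX_\star=0\}$ is the semidefinite cone of the subspace $\ker X_\star$. Its relative interior consists of its members that are positive definite on that subspace. So Assumption 4.4 says that $S\succeq0$ and $\ker S=\operatorname{range}X_\star$. Let $P$ be the orthogonal projector onto $\ker S$, and fix $\lambda>0$ with $X_\star\succeq\lambda P$. Since $SX_\star=0$,

$$f(X)-f(X_\star)=\langle S,X\rangle+\tfrac12\|\mathscr A(X-X_\star)\|^2. \tag{C.1}$$

Define a real-linear map on $\mathcal S^N$ by $\mathscr BH=(SH,\mathscr AH)$. By (C.1), every $\hat X\succeq0$ with $\mathscr B\hat X=\mathscr BX_\star$ is a minimizer.

Let $X\succeq0$ with $\|X\|\le\rho$. Factoring $SX=S^{1/2}(S^{1/2}X^{1/2})X^{1/2}$ shows that $\|SX\|^2\le\rho\|S\|\langle S,X\rangle$. Let $E$ be the component of $X-X_\star$ orthogonal to $\ker\mathscr B$. As $\mathscr B$ is injective on $(\ker\mathscr B)^\perp$, there is a constant $c>0$, depending only on $\mathscr B$, such that

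$$\|E\|^2\le c\,\|\mathscr B(X-X_\star)\|^2\le c\,(\rho\|S\|+2)\big(f(X)-f(X_\star)\big). \tag{C.2}$$

The Hermitian matrix $W=X-E$ satisfies $\mathscr BW=\mathscr BX_\star$. In particular $SW=0$. With $\theta=\|E\|/\lambda$, it follows that

$$W=PWP=PXP-PEP\succeq-\|E\|P\succeq-\theta X_\star .$$

Thus $\hat X=(W+\theta X_\star)/(1+\theta)$ is positive semidefinite and satisfies $\mathscr B\hat X=\mathscr BX_\star$, so it is a minimizer. Moreover,

$$\|X-\hat X\|=\frac{\|E+\theta(X-X_\star)\|}{1+\theta}\le\Big(1+\frac{\rho+\|X_\star\|}{\lambda}\Big)\|E\| .$$

Squaring and applying (C.2) completes the proof. ∎

## Appendix D. Proof of Theorem 4.6

Since $\mathcal X_\star\neq\emptyset$, Theorem 4.1 shows that $\{X_k\}$ is bounded and converges to some $\bar X\in\mathcal X_\star$. Put $r_k=f(X_k)-f(\bar X)$, and take $\kappa$ from Proposition 4.5 for a ball containing all the iterates.

Apply (A.2) with $X$ equal to the minimizer nearest to $X_{k+1}$. Using (4.1), we get

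$$r_{k+1}\le\alpha_{\min}^{-1}\sqrt{2\varepsilon_k}\,\sqrt{\kappa r_{k+1}}+L\varepsilon_k\le\tfrac12r_{k+1}+\big(\kappa\alpha_{\min}^{-2}+L\big)\varepsilon_k .$$

For $k\ge3$, (A.1) gives $a\varepsilon_k\le r_{k-1}-r_{k+1}$. With $c=2(\kappa\alpha_{\min}^{-2}+L)/a$, we conclude that $r_{k+1}\le c\,(r_{k-1}-r_{k+1})$. Equivalently,

$$r_{k+1}\le q\,r_{k-1},\qquad q=\frac{c}{1+c}\in(0,1).$$

Since $r_3\le r_2$, it follows that $r_k\le r_2\,q^{(k-3)/2}$ for all $k\ge2$. Using (A.1) once more,

$$\|X_k-\bar X\|\le\sum_{j\ge k}\|D_{j+1}\|\le\sum_{j\ge k}\sqrt{r_j/a}\le\frac{\sqrt{r_2/a}}{1-q^{1/4}}\;q^{(k-3)/4}. \qquad ∎$$
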